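# Safe Convex Optimization with the Exact Optimal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth convex minimization under unknown constraints, where measurements are noisy and every query must be feasible. For a strongly convex objective and one constraint, Usmanova and Levy (2025) reach accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-2})$ queries. We determine the leading term of this cost exactly. Under additive noise, our safe method succeeds with probability $1-\delta$ after
$$\left(\frac{2\lambda^*\sigma_0z_{\delta/2}}{\varepsilon}\right)^2+O\!\left(\frac{\log^2(1/\varepsilon)}{\varepsilon}\right)$$
queries. Here $\lambda^*$ is the unknown Lagrange multiplier, $\sigma_0^2$ is the variance of a constraint measurement, and $z_{\delta/2}$ is a normal quantile. The leading term does not depend on the condition number, the gradient noise or the dimension. Under Gaussian noise, no method improves it on a set of constraint thresholds of positive measure, even if unsafe queries are allowed. We also find the optimal constant for several constraints, approach it arbitrarily closely without strong convexity, and attain it from function values alone when the Hessians are Lipschitz.

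## 1 Introduction

**Motivation.** When a machine or a controller is tuned by experiment, each trial is expensive and none may breach a safety limit. This leads to the problem of minimizing $f(x)$ subject to $g(x)\le0$ from noisy measurements taken only at feasible points. Since trials are the main cost, one would like to know their number, and not only its order of growth.

**Existing work.** Safe methods have been built from Gaussian process models (Sui et al., 2015), from Frank–Wolfe steps for linear constraints (Usmanova et al., 2019), and from logarithmic barriers (LB-SGD; Usmanova et al., 2024). The closest work is the primal-dual method SafePD of Usmanova and Levy (2025). To our knowledge it has the best published guarantees for smooth nonlinear constraints under noisy first-order feedback. They are listed in Table 1.

If infeasible queries and a slightly infeasible output are allowed, $O(\varepsilon^{-2})$ samples suffice (Lan and Zhou, 2020). Abronin et al. (2026) separate the cost of gradients from that of constraint values, and show that the latter remains of order $\varepsilon^{-2}$ under strong convexity. These bounds do not identify the constant.

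Sharp asymptotics are known in statistical settings with no restriction on queries. Shapiro (1991) shows how multipliers govern the fluctuations of a sampled optimal value. Duchi and Ruan (2021) obtain local minimax constants when the constraints are known. Xue et al. (2022) calibrate sampled constraints so that the solution is feasible with a prescribed limiting probability.

**Research motivation.** In Theorem 13 and Corollary 14 of Usmanova and Levy, the coefficient of $\varepsilon^{-2}$ involves logarithms, the condition number, the gradient noise and the Slater margin. *Which features of the problem actually determine the cost, and does safety add to it?*

**Challenge in reaching the exact constant.** A method loses the optimal constant if it spends a fixed fraction of its measurements only on certifying intermediate points. The output must be as accurate as if every constraint measurement had been taken at the unknown solution. Without strong convexity there is a second obstacle: the usual error bound due to gradient noise has the same order as the term we want to isolate.

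**Our contribution.** We build quadratic upper models from geometrically growing batches. The latest model, with a generous margin, selects the next query. The average of *all* models, with a calibrated margin, selects the output. This gives the following results.

1. For one constraint and a strongly convex objective, we prove the bound in the abstract for finite budgets, together with a KKT guarantee (Theorem 8). If the noise law may vary with the query point, as in Usmanova and Levy, it holds with $\sigma\sqrt{2\log(2/\delta)}$ in place of $\sigma_0z_{\delta/2}$.
2. With Lipschitz Hessians, the same leading term is reached without gradients (Theorem 10).
3. For several constraints with a unique multiplier, the constant is the square of an explicit Gaussian functional $t_\delta(\lambda^*)$ (Theorem 12).
4. Without strong convexity, a second safe method comes arbitrarily close to this constant. It attains the constant under any Hölder growth condition (Corollary 14).
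5. No method, safe or not, has a smaller constant outside a null set of thresholds (Theorem 15).

**Table 1.** Sample complexity of safe methods. Here $t=t_\delta(\lambda^*)$, which equals $2\lambda^*\sigma_0z_{\delta/2}$ for one constraint, and $\gamma>0$ is arbitrary. Our upper bounds are shown for additive noise and a unique multiplier.

| Method | Str-cvx, 1 constraint | Str-cvx, several | Cvx, 1 / several |
|---|---|---|---|
| LB-SGD | $\tilde O(\varepsilon^{-4})$ | $\tilde O(\varepsilon^{-4})$ | $\tilde O(\varepsilon^{-6})$ |
| SafePD | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-3})$ | $\tilde O(\varepsilon^{-4})$ / $\tilde O(\varepsilon^{-5})$ |
| **This paper** | $t^2\varepsilon^{-2}+\tilde O(\varepsilon^{-1})$ | $t^2\varepsilon^{-2}+\tilde O(\varepsilon^{-4/3})$ | $(t^2+\gamma+o(1))\varepsilon^{-2}$ |
| Lower bound (Theorem 15) | $t^2\varepsilon^{-2}$ | $t^2\varepsilon^{-2}$ | $t^2\varepsilon^{-2}$ |

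Several ingredients are borrowed. Our basic step is the moving-balls step of Auslender et al. (2010), and Guo et al. (2023) use quadratic models for safe optimization with exact measurements. Averaged surrogates appear in Mairal (2013) and Liu et al. (2019). The convex method combines acceleration with linearized constraints (Zhang and Lan, 2022) and a stochastic proximal method of multipliers (Zhang et al., 2022). It uses the observation of Devolder et al. (2014) that moving a query point causes only a second-order error. The final correction and the almost-everywhere lower bound follow Le Cam's ideas on one-step estimation and superefficiency (see van der Vaart, 1998).

We do not treat non-convex problems. The sharp result without strong convexity is asymptotic for each instance and is not uniform over instances.

## 2 Problem Formulation

We consider
$$\min_{x\in\mathbb R^d}f(x)\quad\text{s.t.}\quad g(x)=(g_1(x),\dots,g_m(x))\le0. \tag{$\mathcal P$}$$
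Write $f^*$ for the optimal value, $X^*$ for the solution set, and $\mathcal L(x,\lambda)=f(x)+\lambda^\top g(x)$. Set $\phi_0=f$ and $\phi_i=g_i$. Norms are Euclidean unless indicated, and $\nabla$ acts on $x$. The number $z_p$ is the upper $p$-quantile of $N(0,1)$.

**Feedback.** A query at a feasible point returns estimates of all values $\phi_i(x)$ and gradients $\nabla\phi_i(x)$. Given the past, the errors have mean zero. Each value error is $\sigma$-sub-Gaussian, with $\sigma>0$. Each gradient error $\zeta$ is sub-Gaussian in the sense that $\mathbb E\exp(\|\zeta\|^2/\hat\sigma^2)\le e$.

For the analysis, we extend the oracle to infeasible points using its noise law at the starting point. This does not affect our guarantees, since they assert that no such point is queried.

**Assumptions.** The first assumption holds throughout.

**Assumption 1.** The $\phi_i$ are convex and $M$-smooth, with $M\ge1$. We know a point $x_0$ with $g_i(x_0)\le-\alpha<0$ for $i\ge1$ and $\|\nabla\phi_i(x_0)\|\le L$ for $i\ge0$. Some $x^*\in X^*$, fixed from now on, satisfies $\|x_0-x^*\|\le R$.

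The $\mu$-strongly convex setting of Usmanova and Levy is a special case. In terms of their Lipschitz constant $L_g$ and objective range $\Delta_f$, take $R=\sqrt{2\Delta_f/\mu}$ and $L=L_g(1+\Delta_f/\alpha)+MR$.

The second assumption is used only where stated.

**Assumption 2 (additive noise).** Given the past, the vector of constraint value errors has a fixed law that does not depend on the query. Its covariance $\Sigma\succ0$ is known. For $m=1$ we write $\Sigma=\sigma_0^2$.

**Optimality criteria and sample complexity.** Fix $\delta\in(0,1/2)$. A run with a budget of $n$ queries *succeeds at accuracy $\varepsilon$* if all queries and the output $\hat x$ are feasible and $f(\hat x)-f^*\le\varepsilon$. The sample complexity $\mathcal N(\varepsilon)$ is the least $N$ such that every budget $n\ge N$ gives success with probability at least $1-\delta$.

A feasible $x$ and a vector $\lambda\ge0$ form an $(\varepsilon_p,\varepsilon_c)$-KKT pair if $\|\nabla\mathcal L(x,\lambda)\|\le\varepsilon_p$ and $-\lambda^\top g(x)\le\varepsilon_c$.

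The symbols $C$ and $n_0$ denote constants that may change between occurrences. They depend only on the known quantities $m,M,\alpha,L,R,\sigma,\hat\sigma,\delta$, and on $\mu,\Sigma$ when these are assumed. In particular, they do not depend on $d$ or $n$. For $n<n_0$ our methods return $x_0$.

## 3 Preliminaries

**Duality.** Let $\Lambda^*$ be the set of optimal multipliers. Each $\lambda^*\in\Lambda^*$ satisfies $\mathcal L(\cdot,\lambda^*)\ge f^*$ on $\mathbb R^d$.

**Lemma 3.** The set $\Lambda^*$ is nonempty, and $\|\lambda^*\|_1\le LR/\alpha$ on it. There is $H\ge1$ such that, for all $\lambda\ge0$,
$$\operatorname{dist}(\lambda,\Lambda^*)\le H\big(\|\nabla\mathcal L(x^*,\lambda)\|-\lambda^\top g(x^*)\big).$$
If $m=1$, the multiplier is unique and one can take $H=\max\{1,1/\alpha,R/\alpha\}$.

The proof is in Appendix A.1. We write $C_H$ and $n_H$ for constants that may also depend on $H$. For $m=1$ they are ordinary constants.

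**Batches.** A *batch* consists of $B$ queries at one point, whose answers we average. Its error $\vartheta$ is the largest norm among the averaged value and gradient errors.

We use the following bound of Juditsky and Nemirovski (2008). If Euclidean martingale differences satisfy $\mathbb E[\exp(\|D_j\|^2/s^2)\mid\text{past}]\le e$, then
$$\mathbb P\Big(\Big\|\sum_{j\le N}D_j\Big\|\ge\sqrt2(1+r)s\sqrt N\Big)\le e^{-r^2/3}\qquad(r\ge0). \tag{1}$$
Hence there is $\nu=C\sqrt{\log n}\ge1$ with $\mathbb P(\vartheta>\nu/\sqrt B)\le n^{-3}$. Also $\mathbb E\vartheta^2\le C/B$. Let $\mathcal E$ be the event that every batch of the run has $\vartheta\le\nu/\sqrt B$. Then $\mathbb P(\mathcal E)\ge1-n^{-2}$.

Under Assumption 2 the constraint value errors are i.i.d. with bounded third moments. Let $\bar\xi$ be the mean of $N$ of them and let $Z\sim N(0,\Sigma)$. The Berry–Esseen theorem for convex sets (Bentkus, 2003) gives
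$$\sup_{A\text{ convex}}\big|\mathbb P(\sqrt N\bar\xi\in A)-\mathbb P(Z\in A)\big|\le C/\sqrt N. \tag{2}$$

**Surrogate step.** Consider batches $j\in J$, taken at points $y_j$. Let $\hat\phi_{ij}$ and $\hat\nabla_{ij}$ be their estimates of $\phi_i(y_j)$ and $\nabla\phi_i(y_j)$. Let the weights $w_j$ be proportional to the batch sizes and sum to one. Define
$$Q_i(x)=\sum_{j\in J}w_j\Big[\hat\phi_{ij}+\langle\hat\nabla_{ij},x-y_j\rangle+M\|x-y_j\|^2\Big].$$
For a margin $b\in\mathbb R^m$, the procedure $\mathrm{Step}(J,b)$ returns a solution and multiplier $(x^+,\lambda^+)$ of
$$\min_xQ_0(x)\quad\text{s.t.}\quad Q_i(x)+b_i\le0,\quad i=1,\dots,m. \tag{3}$$
This is a projection onto an intersection of $m$ balls, and it has a closed form when $m=1$. The constant term of $Q_0$ is irrelevant, so in the analysis we set $\hat\phi_{0j}=f(y_j)$.

Let $\bar\xi\in\mathbb R^m$ be the weighted mean of the constraint value errors, put $\bar\xi_0=0$, and set
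$$u=b+\bar\xi,\qquad \eta=\sum_jw_j\max_i\|\hat\nabla_{ij}-\nabla\phi_i(y_j)\|^2,\qquad W(x)=\sum_jw_j\|x-y_j\|^2.$$
Write $W=W(x^*)$ and $V=\min_xW(x)$. Thus $V\le W$, and $V=0$ for a single batch.

**Lemma 4.** For all $x$ and all $i\ge0$,
$$\phi_i(x)+\bar\xi_i-\eta\le Q_i(x)\le\phi_i(x)+\bar\xi_i+\eta+2MW(x). \tag{4}$$
There are known constants $c_0\in(0,1]$ and $\bar\Lambda\ge LR/\alpha$ with the following property. Call a step *regular* if all $y_j$ are feasible and within $4R$ of $x^*$, and $\|u\|+\eta+V\le c_0$. In a regular step, (3) is strictly feasible, $\|\lambda^+\|_1\le\bar\Lambda$, and
$$g_i(x^+)\le\eta-u_i\quad\text{for all }i. \tag{5}$$

The proof is in Appendix A.2. If (3) has no solution with a multiplier obeying this bound, the step returns $(x_0,0)$. We set $\bar M=M(\bar\Lambda+2)$.

## 4 Strongly-Convex Problem

**Assumption 5.** The objective is $\mu$-strongly convex, with $\mu>0$.

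Put $q=\mu/(16\bar M)$. The next lemma shows that a step contracts toward $x^*$. It also shows that only $u$ affects the objective to first order.

**Lemma 6.** Under Assumption 5, a regular step satisfies
$$\|x^+-x^*\|^2\le(1-2q)W+C\big(\eta+\min\{\|u\|,H^2\|u\|^2\}\big). \tag{6}$$
Let $\Delta=W+\eta+\|u\|^2$, and let $\lambda^*\in\Lambda^*$ be nearest to $\lambda^+$. Then
$$\|\lambda^+-\lambda^*\|+\|\nabla\mathcal L(x^+,\lambda^+)\|\le C_H\sqrt\Delta, \tag{7}$$
$$\max\{f(x^+)-f^*,\,-\lambda^{+\top}g(x^+)\}\le\lambda^{*\top}u+C_H\Delta. \tag{8}$$

The proof is in Appendix B.1.

> **Algorithm 1 (pooled safe surrogates).** Input: a budget $n$.
>
> 0. Fix a small constant $\tau_1\in(0,1]$. Set $\tau_k=\tau_1(1-q)^{(k-1)/2}$ and $n_k=\lceil\nu^2/\tau_k^2\rceil$. Let $K$ be the largest index with $\sum_{k\le K}n_k\le n$, and enlarge $n_K$ so that the sum equals $n$. Set $y_1=x_0$.
> 1. For $k=1,\dots,K$, take a batch of size $n_k$ at $y_k$. If $k<K$, set $(y_{k+1},\lambda_{k+1})=\mathrm{Step}(\{k\},2\tau_k\mathbf 1)$.
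> 2. Return $(\hat x,\hat\lambda)=\mathrm{Step}(\{1,\dots,K\},b)$, with the margin $b$ specified below.

Since $n\ge(1-q)^{-(K-1)}$, we have $K\le C\log n$. The enlargement of $n_K$ is less than $n_{K+1}$, so $n_k\tau_k^2\le6\nu^2$ for all $k\le K$. Therefore
$$\bar\eta:=\sum_{k\le K}\frac{n_k}{n}\tau_k^2\le\frac{C\log^2n}{n}. \tag{9}$$

### 4.1 Safety

**Theorem 7.** Let Assumption 5 hold, with any number of constraints. If $\tau_1$ is a sufficiently small known constant, then on $\mathcal E$ every $y_k$ is feasible and
$$\|y_k-x^*\|^2\le\min\{R^2,C_H\tau_k^2\}.$$

**Proof.** Suppose that $y_k$ is feasible and within $R$ of $x^*$, as is true for $k=1$. On $\mathcal E$, step $k$ has $\tau_k\le u_i\le3\tau_k$, $\eta\le\tau_k^2\le\tau_k$ and $V=0$. It is regular for small $\tau_1$, and (5) shows that $y_{k+1}$ is feasible.

The first option in the minimum in (6) gives $\|y_{k+1}-x^*\|^2\le(1-2q)R^2+C\tau_1$. This is at most $R^2$ for small $\tau_1$, which completes the induction.

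Now let $e_k=\|y_k-x^*\|^2/\tau_k^2$. The second option gives $e_{k+1}\le(1-q)e_k+C_H$. Hence $e_k\le R^2/\tau_1^2+C_H/q$. ∎

### 4.2 Sample complexity

Let $m=1$. Define $h=\sigma_0z_{\delta/2}$ under Assumption 2, and $h=\sigma\sqrt{2\log(2/\delta)}$ otherwise. The final margin is
$$b=\bar\eta+\frac h{\sqrt n}+\frac{C_1}n,$$
where $C_1$ is a sufficiently large known constant.

**Theorem 8.** Let $m=1$, let Assumption 5 hold, and let $n\ge n_0$. With probability at least $1-\delta$, all queries of Algorithm 1 and its output are feasible, and
$$\max\{f(\hat x)-f^*,\,-\hat\lambda g(\hat x)\}\le\frac{2\lambda^*h}{\sqrt n}+\frac{C\log^2n}{n},\qquad \|\nabla\mathcal L(\hat x,\hat\lambda)\|\le\frac{C\log n}{\sqrt n}.$$

**Proof.** In the last step, $\bar\xi$ is the plain average of all $n$ constraint value errors. We first show that
$$\mathbb P\big(|\bar\xi|>h/\sqrt n+C_1/n\big)\le\delta-n^{-2}. \tag{10}$$
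In general, $\sqrt n\bar\xi$ is $\sigma$-sub-Gaussian, so this probability is at most $\delta\exp(-hC_1/(\sigma^2\sqrt n))$. Under Assumption 2, use (2) and $\mathbb P(|Z|>h)=\delta$. For large $C_1$ and $n\ge n_0$, the Gaussian mass of $\{h<|Z|\le h+C_1/\sqrt n\}$ exceeds the error in (2) plus $n^{-2}$. This proves (10) in both cases.

Work on $\mathcal E$ and outside the event in (10). This has probability at least $1-\delta$. There we have
$$\eta\le\bar\eta\le u\le\frac{2h}{\sqrt n}+\bar\eta+\frac{2C_1}n,$$
and Theorem 7 gives $V\le W\le C\bar\eta$. By (9), the last step is regular and $\Delta\le C\log^2n/n$. The queries are feasible by Theorem 7, and the output is feasible by (5). The two bounds follow from (8) and (7). ∎

**Corollary 9.** In the setting of Theorem 8, for $\varepsilon\le1/2$,
$$\mathcal N(\varepsilon)\le\frac{4\lambda^{*2}h^2}{\varepsilon^2}+\frac{C\log^2(1/\varepsilon)}{\varepsilon}.$$
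An $(\varepsilon_p,\varepsilon_c)$-KKT pair is found safely with $4\lambda^{*2}h^2\varepsilon_c^{-2}+\tilde O(\varepsilon_c^{-1}+\varepsilon_p^{-2})$ queries.

**Proof.** Since $t/\sqrt n\le\varepsilon/2+t^2/(2\varepsilon n)$, we have
$$n\ge t^2/\varepsilon^2+2E/\varepsilon\quad\Longrightarrow\quad t/\sqrt n+E/n\le\varepsilon. \tag{11}$$
Apply this with $t=2\lambda^*h$ and $E=C\log^2n$. The bounds of Theorem 8 decrease in $n$ for $n\ge n_0$. ∎

The second term cannot be made $o(1/\varepsilon)$ uniformly. Take $f(x)=(x-\theta)^2$ with $|\theta|\le1/2$, $g(x)=x^2-1$, and Gaussian noise. Then $\lambda^*=0$, and the task is to estimate $\theta$ within $\sqrt\varepsilon$. A feasible query separates $\theta$ from $\theta'$ by $O(|\theta-\theta'|^2)$ in Kullback–Leibler divergence, so $\Omega(1/\varepsilon)$ queries are needed.

### 4.3 Value-only feedback

Gradient errors enter Lemma 6 only through their squares. Rough finite differences therefore preserve the leading term.

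**Theorem 10.** In the setting of Theorem 8, suppose that the oracle returns only values, and that $f$ and $g$ have $M_3$-Lipschitz Hessians with $M_3$ known. A safe variant of Algorithm 1 has
$$\mathcal N(\varepsilon)\le4\lambda^{*2}h^2\varepsilon^{-2}+\tilde O(\varepsilon^{-9/5}).$$
Only the second term depends on $d$ and $M_3$.

The proof is in Appendix B.2.

## 5 Extension to Multiple Safety Constraints

Assumption 2 holds from now on. By (5) and (8), success essentially requires $u\ge0$ and $\lambda^{*\top}u\le\varepsilon$. With $Z\sim N(0,\Sigma)$, we therefore define
$$P(\lambda,t)=\{s\in\mathbb R^m:s\ge0,\ \lambda^\top s\le t\},\qquad\Psi_\lambda(b,t)=\mathbb P\big(b+Z\in P(\lambda,t)\big),$$
$$t_\delta(\lambda)=\inf\{t\ge0:\Psi_\lambda(b,t)\ge1-\delta\text{ for some }b\in\mathbb R^m\}.$$
The function $t_\delta$ is nondecreasing and positively homogeneous on $\mathbb R^m_+$. For $m=1$ it equals $2\lambda\sigma_0z_{\delta/2}$. In general, considering the $m+1$ half-spaces one at a time, and then with a union bound, gives
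$$z_\delta S\le t_\delta(\lambda)\le z_{\delta/(m+1)}S,\qquad S=\sum_i\lambda_i\sqrt{\Sigma_{ii}}+\sqrt{\lambda^\top\Sigma\lambda}.$$

The best margin now depends on $\lambda^*$, so we compute it from an estimate. Choose a constant $\beta_0$ with $\mathbb P(\|Z\|_\infty>\beta_0)\le\delta/2$. Choose $\beta=C\sqrt{\log n}\ge\beta_0$ with $\mathbb P(\|Z\|_\infty>\beta)\le1/n$.

**Lemma 11.** Let $\tilde\lambda\ge0$ with $\|\tilde\lambda\|_1\le\bar\Lambda$, and let $1/n\le\gamma\le\delta/16$. Let $(\tilde b,\tilde t)=\mathrm{Margin}(\tilde\lambda,\gamma)$ minimize $t$ subject to $b\in[0,\beta]^m$ and $\Psi_{\tilde\lambda}(b,t)\ge1-\delta+\gamma$. Such a pair exists, and for every $\lambda\ge0$,
$$\tilde t\le t_\delta(\lambda)+C\big(\gamma+\sqrt{\log n}\,\|\tilde\lambda-\lambda\|\big).$$

The proof is in Appendix C.1.

Only the last line of Algorithm 1 changes. Let $k_0$ be the first index with $n_{k_0}\ge n^{2/3}$, and put $n'=\sum_{k>k_0}n_k$. Compute $(\tilde b,\tilde t)=\mathrm{Margin}(\lambda_{k_0+1},n^{-1/3})$ and return
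$$\mathrm{Step}\big(\{k_0+1,\dots,K\},\ 2\bar\eta\mathbf 1+\tilde b/\sqrt{n'}\big).$$

**Theorem 12.** Let Assumptions 2 and 5 hold, let $\Lambda^*=\{\lambda^*\}$, and let $n\ge n_H$. With probability at least $1-\delta$, all queries and the output are feasible, and
$$f(\hat x)-f^*\le\frac{t_\delta(\lambda^*)}{\sqrt n}+\frac{C_H\log n}{n^{5/6}}.$$
Consequently, $\mathcal N(\varepsilon)\le t_\delta(\lambda^*)^2\varepsilon^{-2}+\tilde O(\varepsilon^{-4/3})$.

The proof is in Appendix C.2. Strict complementarity is not required. The multiplier is unique for almost every choice of constraint thresholds, as explained in Section 7.

## 6 General Smooth and Convex Case

We now drop Assumption 5. The plan is to spend a small fraction $\omega$ of the budget on finding a feasible point $y$ whose Lagrangian gap $\mathcal L(y,\lambda^*)-f^*$ is a small multiple of $n^{-1/2}$. The remaining queries are made at $y$, and one surrogate step finishes the run.

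To find $y$ safely, we pull the queries of an accelerated primal-dual method toward $x_0$. This costs only a second-order amount in the Lagrangian gap.

Let $\omega_0=(\delta/32)^2$ and
$$\mathcal W=\{x:\|x-x_0\|\le3R\}\times\{\lambda\ge0:\|\lambda\|_1\le\bar\Lambda+1\}.$$

> **Algorithm 2.** Input: a budget $n$ and $\omega\in[\omega_0/\log n,\omega_0]$.
>
> 1. *Warm start.* Set $T=\lceil n^{1/4}\rceil$, $B_1=\lceil n^{2/3}\rceil$ and $\tau=\nu/\sqrt{B_1}$. Starting at $x_0$, make $T$ successive single-batch steps with batch size $B_1$ and margin $2\tau\mathbf 1$. Let $p_0$ be the average of the $T$ resulting points. Make one more such step at $p_0$, and call its multiplier $\lambda_0$. If $(p_0,\lambda_0)\notin\mathcal W$, return $x_0$.
> 2. *Primal-dual phase.* With a large constant $C_2$, set $v_0=p_0$ and
> $$K=\lceil n^{2/5}\rceil,\quad B=\Big\lfloor\frac{\omega n}{2K}\Big\rfloor,\quad a=\frac{\omega^2\sqrt n}K,\quad A_k=4\bar Ma^2+ak,\quad s_k=\frac{C_2\log n}{\alpha A_k}.$$
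> For $k=1,\dots,K$:
>    - Set $\tilde p_k=(A_{k-1}p_{k-1}+av_{k-1})/A_k$ and $y_k=\tilde p_k+s_k(x_0-\tilde p_k)$.
>    - Take a batch of size $B$ at $y_k$. Let $\hat\ell_k(x,\lambda)$ be the resulting estimate of $\ell_k(x,\lambda)=\mathcal L(y_k,\lambda)+\langle\nabla\mathcal L(y_k,\lambda),x-y_k\rangle$.
>    - Let $(v_k,\lambda_k)$ be the saddle point on $\mathcal W$ of $a\hat\ell_k(x,\lambda)+\frac12\|x-v_{k-1}\|^2-\frac12\|\lambda-\lambda_{k-1}\|^2$.
>    - Set $p_k=(A_{k-1}p_{k-1}+av_k)/A_k$.
> 3. *Correction.* Spend the remaining $n'$ queries at $y=p_K+s_K(x_0-p_K)$. Compute $(\tilde b,\tilde t)=\mathrm{Margin}(\lambda_0,2\sqrt\omega)$. Return the step for this batch with margin $(\nu^2/n')\mathbf 1+\tilde b/\sqrt{n'}$.

Define the growth modulus
$$\rho(s)=\sup\{\operatorname{dist}(x,X^*)^2:\ g(x)\le0,\ \|x-x_0\|\le3R,\ f(x)-f^*\le s\}.$$
By compactness, $\rho(s)\to0$ as $s\to0$ on every instance. The algorithm does not use $\rho$.

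**Theorem 13.** Let Assumption 2 hold and let $n\ge n_0$. With probability at least $1-\delta$, all queries of Algorithm 2 and its output are feasible, and
$$f(\hat x)-f^*\le\frac{C\log n}{\omega^2\sqrt n}.$$
If $\Lambda^*=\{\lambda^*\}$ and $n$ exceeds a threshold depending on the instance, the same statement holds with
$$f(\hat x)-f^*\le\frac{t_\delta(\lambda^*)+C\sqrt\omega+C\omega^{-5/2}\rho(n^{-1/5})}{\sqrt n}.$$

The proof is in Appendix D. The following corollary is immediate.

**Corollary 14.** With $\omega=\omega_0$, we have $\mathcal N(\varepsilon)=\tilde O(\varepsilon^{-2})$ uniformly over instances. If the multiplier is unique, then every fixed $\omega\in(0,\omega_0]$ gives
$$\limsup_{\varepsilon\to0}\varepsilon^2\mathcal N(\varepsilon)\le\big(t_\delta(\lambda^*)+C\sqrt\omega\big)^2.$$
If also $\rho(s)=O(s^p)$ for some unknown $p>0$, then $\omega=\omega_0/\log n$ gives the bound $t_\delta(\lambda^*)^2$.

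## 7 Lower Bound

A method can be tailored to any single instance, so a lower bound must concern a family. We fix $f$ and $g$ satisfying Assumption 1 and vary only the thresholds:
$$f_\theta^*=\inf\{f(x):g(x)+\theta\le0\},\qquad U=\{\theta\in\mathbb R^m:g(x_0)+\theta<0\}.$$
The map $\theta\mapsto f^*_\theta$ is convex on $\mathbb R^m$, at least $f^*+\lambda^{*\top}\theta$, and finite on the open set $U$. Its subgradients are exactly the optimal multipliers. A convex function is differentiable almost everywhere in the interior of its domain, so the multiplier $\lambda(\theta)$ is unique for almost every $\theta\in U$.

Suppose a query returns $g(x)+\theta+Z$, with a fresh $Z\sim N(0,\Sigma)$. We let the method know $f$ and $g$ exactly, so further feedback is redundant. It may be randomized, may depend on both $\varepsilon$ and $n$, and may query infeasible points. Let $\mathcal N_\theta(\varepsilon)$ be its sample complexity when only the output has to be feasible. Methods that stop on their own are covered by aborting them after $n$ queries.

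**Theorem 15.** For every such method and Lebesgue-almost every $\theta\in U$,
$$\limsup_{\varepsilon\to0}\varepsilon^2\mathcal N_\theta(\varepsilon)\ge t_\delta(\lambda(\theta))^2.$$

The proof is in Appendix E. Thus the leading constants under Assumption 2 are optimal, and safety of the queries adds nothing to them. Without Assumption 2, the constant in Corollary 9 exceeds the Gaussian optimum by the factor $2\log(2/\delta)/z_{\delta/2}^2$, which tends to one as $\delta\to0$.

## References

- V. Abronin, A. Gasnikov, D. Dvinskikh (2026). Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946.
- A. Auslender, R. Shefi, M. Teboulle (2010). A moving balls approximation method for a class of smooth constrained minimization problems. *SIAM J. Optim.*
- V. Bentkus (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference.*
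- O. Devolder, F. Glineur, Y. Nesterov (2014). First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*
- J. Duchi, F. Ruan (2021). Asymptotic optimality in stochastic optimization. *Ann. Statist.*
- B. Guo, Y. Jiang, M. Kamgarpour, G. Ferrari-Trecate (2023). Safe zeroth-order convex optimization using quadratic local approximations. *European Control Conference.*
- A. Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards.*
- A. Juditsky, A. Nemirovski (2008). Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.
- G. Lan, Z. Zhou (2020). Algorithms for stochastic optimization with function or expectation constraints. *Comput. Optim. Appl.*
- A. Liu, V. Lau, B. Kananian (2019). Stochastic successive convex approximation for non-convex constrained stochastic optimization. *IEEE Trans. Signal Process.*
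- J. Mairal (2013). Stochastic majorization-minimization algorithms for large-scale optimization. *NeurIPS.*
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math.*
- A. Shapiro (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.*
- Y. Sui, A. Gotovos, J. Burdick, A. Krause (2015). Safe exploration for optimization with Gaussian processes. *ICML.*
- I. Usmanova, Y. As, M. Kamgarpour, A. Krause (2024). Log barriers for safe black-box optimization with application to safe reinforcement learning. *JMLR.*
- I. Usmanova, A. Krause, M. Kamgarpour (2019). Safe convex learning under uncertain constraints. *AISTATS.*
- I. Usmanova, K. Y. Levy (2025). Safe primal-dual optimization with a single smooth constraint. arXiv:2505.09349.
- A. van der Vaart (1998). *Asymptotic Statistics.* Cambridge University Press.
- S. Xue, Y. Sun, M. Yurochkin (2022). Calibrated data-dependent constraints with exact satisfaction guarantees. *NeurIPS*; arXiv:2301.06195.
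- L. Zhang, Y. Zhang, J. Wu, X. Xiao (2022). Solving stochastic optimization with expectation constraints efficiently by a stochastic augmented Lagrangian-type algorithm. *INFORMS J. Comput.*
- Z. Zhang, G. Lan (2022). Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv preprint.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3

Slater's condition gives a multiplier. The norm bound follows from $f^*\le\mathcal L(x_0,\lambda^*)\le f(x_0)-\alpha\|\lambda^*\|_1$ and $f(x_0)-f^*\le LR$.

The set $\Lambda^*$ consists of the solutions of the linear system
$$\lambda\ge0,\qquad\nabla\mathcal L(x^*,\lambda)=0,\qquad\lambda^\top g(x^*)=0.$$
By Hoffman (1952), the distance to the solution set of a consistent linear system is at most a constant times the residual. This gives $H$.

For $m=1$ and any $\lambda^*\in\Lambda^*$, we have $\nabla\mathcal L(x^*,\lambda)=(\lambda-\lambda^*)\nabla g(x^*)$ and $-\lambda g(x^*)=|\lambda-\lambda^*||g(x^*)|$. Convexity gives $\alpha\le|g(x^*)|+R\|\nabla g(x^*)\|$. Hence
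$$\alpha|\lambda-\lambda^*|\le-\lambda g(x^*)+R\|\nabla\mathcal L(x^*,\lambda)\|.$$
This proves uniqueness and the stated value of $H$. ∎

### A.2 Proof of Lemma 4

Convexity and smoothness give
$$0\le\phi_i(x)-\phi_i(y)-\langle\nabla\phi_i(y),x-y\rangle\le\tfrac M2\|x-y\|^2.$$
Since $M\ge1$, we also have $|\langle\zeta,x-y\rangle|\le\frac M2\|x-y\|^2+\|\zeta\|^2$. Averaging over the batches proves (4). Its left side gives (5) for any solution of (3).

Set $\theta=\min\{1,\alpha/(100MR^2)\}$ and $c_0=\min\{1,\theta\alpha/(8M)\}$. Let $\bar y=\sum_jw_jy_j$ and $x^\circ=\bar y+\theta(x_0-\bar y)$. Then $g_i(x^\circ)\le-\theta\alpha$ and $W(x^\circ)\le25\theta^2R^2+V$. By (4),
$$Q_i(x^\circ)+b_i\le-\theta\alpha+50M\theta^2R^2+2Mc_0\le-\theta\alpha/4.$$
So (3) is strictly feasible and has a solution with a multiplier.

For any $\lambda^*\in\Lambda^*$, inequalities (4) and (5) give
$$Q_0(x^+)\ge f(x^+)-\eta\ge f^*-\lambda^{*\top}g(x^+)-\eta\ge f^*+\lambda^{*\top}u-C\eta. \tag{12}$$
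The point $x^+$ minimizes the Lagrangian of (3), so $Q_0(x^+)\le Q_0(x^\circ)-\|\lambda^+\|_1\theta\alpha/4$. Since $\|x^\circ-x^*\|\le4R$, inequality (4) gives $Q_0(x^\circ)\le f^*+C$. With (12), this bounds $\|\lambda^+\|_1$ by a known constant. ∎

### A.3 Further properties of a regular step

Put
$$\kappa=M(1+\|\lambda^+\|_1)\in[M,\bar M],\qquad r=\|x^+-x^*\|,\qquad\pi=-\lambda^{+\top}g(x^*)\ge0.$$
The Lagrangian of (3) is quadratic with Hessian $2\kappa I$. Stationarity and complementary slackness therefore give
$$Q_0(x)+\sum_{i\ge1}\lambda_i^+(Q_i(x)+b_i)=Q_0(x^+)+\kappa\|x-x^+\|^2\quad\text{for all }x. \tag{13}$$
Evaluate this at $x^*$ and use the $\mu$-strong convexity of $\mathcal L(\cdot,\lambda^+)$, allowing $\mu=0$. Bounding the gradient errors by Cauchy–Schwarz, we get
$$Q_0(x^+)+\kappa r^2+\pi\le f^*+\lambda^{+\top}u+(\kappa-\mu/2)W+C\sqrt{\eta W}. \tag{14}$$
Differentiating (13) at $x^*$ and using $\kappa$-smoothness of $\mathcal L(\cdot,\lambda^+)$ gives
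$$\|\nabla\mathcal L(x^*,\lambda^+)\|\le C\big(\sqrt W+r+\sqrt\eta\big). \tag{15}$$

## Appendix B. Strongly-Convex Case

### B.1 Proof of Lemma 6

Let $e=\|\lambda^+-\lambda^*\|$, so that $e\le C$. Combine (12) and (14) with $C\sqrt{\eta W}\le\mu W/4+C\eta$. This gives
$$\kappa r^2+\pi\le(\kappa-\mu/4)W+e\|u\|+C\eta. \tag{16}$$
Lemma 3 and (15) give
$$e\le CH\big(\sqrt W+r+\sqrt\eta\big)+H\pi. \tag{17}$$

If $H\|u\|\le1/2$, then (17) and Young's inequality yield
$$e\|u\|\le\frac\pi2+\frac\mu{16}(W+r^2)+\eta+CH^2\|u\|^2.$$
If $H\|u\|>1/2$, the same bound holds because $e\|u\|\le C\|u\|\le2CH^2\|u\|^2$. In both cases we also have $e\|u\|\le C\|u\|$. Thus (16) becomes
$$\Big(\kappa-\frac\mu{16}\Big)r^2+\frac\pi2\le\Big(\kappa-\frac{3\mu}{16}\Big)W+C\big(\eta+\min\{\|u\|,H^2\|u\|^2\}\big).$$
The ratio of the coefficients of $W$ and $r^2$ is at most $1-\mu/(8\bar M)=1-2q$. This proves (6), and it also shows that $r^2+\pi\le C_H\Delta$.

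Since $\Delta\le C$, inequality (17) gives $e\le C_H\sqrt\Delta$. By (15) and smoothness, $\|\nabla\mathcal L(x^+,\lambda^+)\|\le C_H\sqrt\Delta$. This proves (7).

By (4) and (14), $f(x^+)-f^*\le\lambda^{+\top}u+C(W+\eta)$. Complementary slackness in (3), the right side of (4), and $W(x^+)\le2W+2r^2$ give
$$-\lambda^{+\top}g(x^+)\le\lambda^{+\top}u+C(W+r^2+\eta).$$
Finally, $\lambda^{+\top}u\le\lambda^{*\top}u+e\|u\|\le\lambda^{*\top}u+C_H\Delta$. This proves (8). ∎

### B.2 Proof of Theorem 10

In this proof, constants may depend on $d$ and $M_3$. By smoothness, the ball of radius $r_0=\min\{1,\alpha/(L+M)\}$ around $x_0$ is feasible.

Let $y$ be feasible and within $R$ of $x^*$. Let $v=x-y$, where $x$ is $x_0$ or $x_0+r_0\mathbf e_j$ for a coordinate vector $\mathbf e_j$. For $0<s\le1/2$, the points $y+sv$ and $y+2sv$ are feasible by convexity. Taylor's formula gives
$$\left|\frac{-3\phi_i(y)+4\phi_i(y+sv)-\phi_i(y+2sv)}{2s}-\langle\nabla\phi_i(y),v\rangle\right|\le Cs^2.$$
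Subtract the quotient for $x_0$ from that for $x_0+r_0\mathbf e_j$, and divide by $r_0$. This estimates $\partial_j\phi_i(y)$. With a separate batch of size $B$ at each of these $2d+3$ points, the gradient error on $\mathcal E$ is at most $C(s^2+\nu/(s\sqrt B))$.

At iteration $k$, take $s$ to be a small multiple of $\tau_k^{3/10}$ and $B=\lceil C\nu^2\tau_k^{-9/5}\rceil$. The squared gradient error is then at most $\tau_k^{6/5}\le\tau_k$. Because $\tau_K^{-2}\le n/\nu^2$, the extra queries number at most $Cn^{9/10}\log n$. Reserve these, and run Algorithm 1 with the remaining budget $n'$.

Since $\tau_{k+1}^{6/5}\ge(1-q)\tau_k^{6/5}$, the proof of Theorem 7 applies with $\tau_k^{6/5}$ in place of $\tau_k^2$. It gives feasibility and $\|y_k-x^*\|^2\le C\tau_k^{6/5}$. Redefine
$$\bar\eta=\sum_k\frac{n_k}{n'}\tau_k^{6/5}\le\frac{6\nu^2}{n'}\sum_k\tau_k^{-4/5}\le C(\nu^2/n)^{3/5}.$$
The proof of Theorem 8 now gives
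$$f(\hat x)-f^*\le\frac{2\lambda^*h}{\sqrt{n'}}+C\Big(\frac{\nu^2}{n}\Big)^{3/5}\le\frac{2\lambda^*h}{\sqrt n}+\frac{C\log n}{n^{3/5}}.$$
Apply (11) with $E=Cn^{2/5}\log n$. ∎

## Appendix C. Multiple Constraints

### C.1 Proof of Lemma 11

Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\Psi_{\tilde\lambda}$ is jointly log-concave in $(b,t)$. It is also upper semicontinuous. The pair $(b_2,t_2)=(\beta_0\mathbf 1,2\beta_0\|\tilde\lambda\|_1)$ has $\Psi_{\tilde\lambda}(b_2,t_2)\ge1-\delta/2$, so a minimizer exists.

Put $t=t_\delta(\lambda)+1/n$ and choose $b$ with $\Psi_\lambda(b,t)\ge1-\delta$. Since $\delta<1/2$, we have $b\ge0$. Let $b_1=\min\{b,\beta\mathbf 1\}$ coordinatewise, and let $t_1=t+2\beta\|\tilde\lambda-\lambda\|_1$.

Suppose $b+Z\in P(\lambda,t)$ and $\|Z\|_\infty\le\beta$. Then $0\le b_1+Z\le2\beta\mathbf 1$ and $\lambda^\top(b_1+Z)\le t$, so $b_1+Z\in P(\tilde\lambda,t_1)$. Hence
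$$\Psi_{\tilde\lambda}(b_1,t_1)\ge A:=1-\delta-1/n\ge1/4.$$

Take the convex combination of $(b_1,t_1)$ and $(b_2,t_2)$ with weight $p=16\gamma/\delta$ on the latter. Since $\log((1-\delta/2)/A)\ge\delta/2$, the value of $\Psi_{\tilde\lambda}$ there is at least
$$A^{1-p}(1-\delta/2)^p\ge A(1+p\delta/2)\ge A+2\gamma\ge1-\delta+\gamma.$$
Therefore $\tilde t\le t_1+pt_2$, which gives the claim. ∎

### C.2 Proof of Theorem 12

Geometric growth of the batches gives $n-n'\le Cn^{2/3}$. Write $\tilde\lambda=\lambda_{k_0+1}$. On $\mathcal E$, Theorem 7 and (7) give
$$\|\tilde\lambda-\lambda^*\|\le C_H\tau_{k_0}\le C_Hn^{-1/3}\sqrt{\log n}.$$
By Lemma 11, $\tilde t\le t_\delta(\lambda^*)+C_Hn^{-1/3}\log n$.

The value errors after batch $k_0$ are independent of $(\tilde\lambda,\tilde b,\tilde t)$. By (2), their mean satisfies $\tilde b+\sqrt{n'}\bar\xi\in P(\tilde\lambda,\tilde t)$ with probability at least $1-\delta+n^{-1/3}-C/\sqrt n$. By (1), $\|\bar\xi\|\le C\sqrt{\log n/n}$ with probability at least $1-n^{-2}$. For large $n$, these two events and $\mathcal E$ hold together with probability at least $1-\delta$.

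On their intersection, the last step has
$$u\ge2\bar\eta\mathbf 1\ge\eta\mathbf 1,\qquad\|u\|\le C\sqrt{\log n/n},\qquad\Delta\le C_H\log^2n/n.$$
It is regular for $n\ge n_H$, and its output is feasible by (5). Moreover,
$$\lambda^{*\top}u\le\frac{\tilde t}{\sqrt{n'}}+C\bar\eta+\|\tilde\lambda-\lambda^*\|\|u\|\le\frac{t_\delta(\lambda^*)}{\sqrt n}+\frac{C_H\log n}{n^{5/6}}.$$
Now apply (8), and then (11) with $E=C_Hn^{1/6}\log n$. ∎

## Appendix D. Convex Case: Proof of Theorem 13

**Lemma 16.** Consider a regular step with a single batch at $y$, and put $\chi=f(y)-f^*+\|u\|+\eta$. Then
$$f(x^+)\le\mathcal L(y,\lambda^+)+\lambda^{+\top}u+\eta,\qquad\operatorname{dist}(\lambda^+,\Lambda^*)\le C_H\chi^{1/4}.$$

**Proof.** At $x=y$, identity (13) reads
$$\mathcal L(y,\lambda^+)+\lambda^{+\top}u=Q_0(x^+)+\kappa\|y-x^+\|^2.$$
With (4), this gives the first claim. With (12) and $\mathcal L(y,\lambda^+)\le f(y)$, it gives $\mathcal L(y,\lambda^+)\ge f^*-C\chi$ and $\|y-x^+\|^2\le C\chi$. Differentiating (13) at $y$ then shows that $\|\nabla\mathcal L(y,\lambda^+)\|\le C\sqrt\chi$.

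The point $x=x^*-\nabla\mathcal L(x^*,\lambda^+)/\kappa$ is within distance $C$ of $y$, and $\chi\le C$. Convexity at $y$ and smoothness at $x^*$ give
$$f^*-C\sqrt\chi\le\mathcal L(x,\lambda^+)\le f^*-\pi-\frac{\|\nabla\mathcal L(x^*,\lambda^+)\|^2}{2\kappa}.$$
Lemma 3 finishes the proof. ∎

We now prove the theorem. Recall that $1/\omega\le C\log n$. For $n\ge n_0$, each of the first two phases uses at most $\omega n/2$ queries, so $n'\ge(1-\omega)n$.

**Warm start.** Suppose the batches of this phase have errors at most $\tau$, as they do on $\mathcal E$. Consider a step from a feasible point $y'$ within $2R$ of $x^*$. It is regular, and $x^+$ is feasible by (5). Apply (4) and (14) with $\mu=0$, and divide by $\kappa$. Since $f(x^+)\ge f^*$, we obtain
$$\frac{f(x^+)-f^*}{\bar M}+\|x^+-x^*\|^2\le\|y'-x^*\|^2+C\tau.$$
Because $T\tau\to0$, induction shows that for $n\ge n_0$ all iterates are feasible and within $2R$ of $x^*$. The same is true of $p_0$, so $(p_0,\lambda_0)\in\mathcal W$. Summing the inequalities and then applying Lemma 16 gives
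$$f(p_0)-f^*\le Cn^{-1/4},\qquad\operatorname{dist}(\lambda_0,\Lambda^*)\le C_Hn^{-1/16}. \tag{18}$$
From now on we condition on such an outcome of the warm start.

**An inequality for the primal-dual phase.** Write $o_k=(v_k,\lambda_k)$. Let $o=(x,\lambda)\in\mathcal W$, with $x\in X^*$, be fixed given the warm start. The optimality conditions for the two blocks of the saddle point give
$$a\big[\hat\ell_k(v_k,\lambda)-\hat\ell_k(x,\lambda_k)\big]\le\tfrac12\|o-o_{k-1}\|^2-\tfrac12\|o-o_k\|^2-\tfrac12\|o_k-o_{k-1}\|^2.$$

Let $\vartheta_k$ be the error of batch $k$. On $\mathcal W$, the function $E_k=\ell_k-\hat\ell_k$ is bounded by $C\vartheta_k$ and is $C\vartheta_k$-Lipschitz. The quantity
$$D_k(o)=E_k(v_{k-1},\lambda)-E_k(x,\lambda_{k-1})$$
has conditional mean zero. Also $\ell_k(x,\lambda_k)\le\mathcal L(x,\lambda_k)\le f^*$. Young's inequality therefore yields
$$a[\ell_k(v_k,\lambda)-f^*]\le\tfrac12\|o-o_{k-1}\|^2-\tfrac12\|o-o_k\|^2-\tfrac14\|o_k-o_{k-1}\|^2+aD_k(o)+Ca^2\vartheta_k^2. \tag{19}$$

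The function $\mathcal L(\cdot,\lambda)$ is convex and $\bar M$-smooth, and $\ell_k(\cdot,\lambda)$ is its linearization at $y_k$. Hence
$$A_k\mathcal L(p_k,\lambda)\le A_{k-1}\mathcal L(p_{k-1},\lambda)+a\ell_k(v_k,\lambda)+\tfrac{\bar M}2A_k\|p_k-y_k\|^2.$$
We have $\|p_k-y_k\|\le(a/A_k)\|v_k-v_{k-1}\|+3Rs_k$ and $A_k\ge4\bar Ma^2$. So the last term is at most $\frac14\|v_k-v_{k-1}\|^2+9\bar MR^2A_ks_k^2$.

The parameters satisfy $\frac12\omega^2n^{1/10}\le a\le n^{1/10}$ and $\sum_{k=1}^K1/A_k\le(1+\log K)/a$. Thus, for $n\ge n_0$,
$$9\bar MR^2\sum_{k=1}^KA_ks_k^2\le n^{-1/20},\qquad s_k\le\frac a{A_k}\le1,\qquad\frac{a^2K}B\le4\omega^3\le1.$$
Here $C_2$ affects only $n_0$. By (18) and feasibility of $p_0$, we also have $A_0[\mathcal L(p_0,\lambda)-f^*]\le Cn^{-1/20}$. Summing over the iterations gives
$$A_k[\mathcal L(p_k,\lambda)-f^*]\le Cn^{-1/20}+\tfrac12\|o-o_0\|^2+a\sum_{j\le k}D_j(o)+Ca^2\sum_{j\le k}\vartheta_j^2. \tag{20}$$

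**Safety.** Fix $\lambda^*\in\Lambda^*$, and consider $o=(x^*,\lambda)$ with $\lambda\in\{0,\lambda^*+\mathbf e_1,\dots,\lambda^*+\mathbf e_m\}$. Apply (1) to the individual queries and take a union bound. With probability at least $1-n^{-2}$, for all these $o$ and all $k$,
$$a\sum_{j\le k}D_j(o)\le Ca\sqrt{K\log n/B}\le C\sqrt{\log n}.$$
Work on this event and on $\mathcal E$. Then $a^2\sum_j\vartheta_j^2\le\nu^2$ and $a\vartheta_k\le\nu/\sqrt K\le1$. By (20) and (19),
$$A_k[\mathcal L(p_k,\lambda)-f^*]\le C\log n,\qquad a[\ell_k(v_k,\lambda)-f^*]\le C. \tag{21}$$

To control the next query, linearize at $y_k$ once more:
$$A_{k+1}[\mathcal L(\tilde p_{k+1},\lambda)-f^*]\le A_k[\mathcal L(p_k,\lambda)-f^*]+a[\ell_k(v_k,\lambda)-f^*]+\tfrac{\bar M}2A_{k+1}\|\tilde p_{k+1}-y_k\|^2.$$
Each of $\|\tilde p_{k+1}-p_k\|$, $\|p_k-\tilde p_k\|$ and $\|\tilde p_k-y_k\|$ is at most $6Ra/A_k$. Also $A_{k+1}\le2A_k$. The last term is therefore at most $Ca^2/A_k\le C$, and the whole right side is at most $C\log n$.

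These constants do not depend on $C_2$, so we may choose $C_2$ larger than them. Since $g_i(x)\le\mathcal L(x,\lambda^*+\mathbf e_i)-f^*$ for all $x$, we obtain
$$g_i(p_k)\le\alpha s_k,\qquad g_i(\tilde p_k)\le\alpha s_k.$$
For $k=1$ the second bound holds because $\tilde p_1=p_0$ is feasible. By convexity,
$$g_i(y_k)\le(1-s_k)\alpha s_k-\alpha s_k\le0.$$
The same argument shows that $y$ is feasible. Using $\lambda=0$ in (21) and $A_K\ge\omega^2\sqrt n$, we also get
$$f(y)-f^*\le\frac{C\log n}{\omega^2\sqrt n}. \tag{22}$$

**The correction step.** By (2), the last batch satisfies $\tilde b+\sqrt{n'}\bar\xi\in P(\lambda_0,\tilde t)$, except with conditional probability at most $\delta-2\sqrt\omega+C/\sqrt n$. On this event and on $\mathcal E$,
$$u\ge\eta\mathbf 1,\qquad\|u\|\le C\sqrt{\frac{\log n}n},\qquad\eta\le\frac{C\log n}n,\qquad\lambda_0^\top u\le\frac{\tilde t}{\sqrt{n'}}+\frac{C\log n}n.$$
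The step is regular, and its output is feasible. Lemma 16, the inequality $\mathcal L(y,\lambda^+)\le f(y)$, and (22) prove the first bound of the theorem.

**The sharp bound.** Let $\Lambda^*=\{\lambda^*\}$ and $\Gamma=\mathcal L(\cdot,\lambda^*)-f^*\ge0$. Let $\bar x$ be the projection of $p_0$ onto $X^*$. Then $\|\bar x-x^*\|\le2R$, so $o=(\bar x,\lambda^*)$ lies in $\mathcal W$. By (18), for large $n$,
$$\|o-o_0\|^2\le\rho(n^{-1/5})+C_Hn^{-1/8}.$$
Take expectations in (20), conditioning only on the warm start. For $n\ge n_H$ this gives
$$\mathbb E\,\Gamma(p_K)\le\frac{C\omega^3+\rho(n^{-1/5})}{\omega^2\sqrt n}.$$

A nonnegative $\bar M$-smooth function satisfies $\|\nabla\Gamma\|^2\le2\bar M\Gamma$. Hence $\Gamma(y)\le2\Gamma(p_K)+9\bar MR^2s_K^2$, where $s_K^2=\tilde O(1/n)$. By Markov's inequality, except with probability $\sqrt\omega$,
$$\Gamma(y)\le\frac{C\sqrt\omega+C\omega^{-5/2}\rho(n^{-1/5})}{\sqrt n}. \tag{23}$$

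For the last step, Lemma 16 gives
$$f(\hat x)-f^*\le\Gamma(y)+\lambda_0^\top u+(\lambda^+-\lambda_0)^\top u+(\lambda^+-\lambda^*)^\top g(y)+\eta. \tag{24}$$
Together with (22), it also gives $\|\lambda^+-\lambda^*\|=\tilde O(n^{-1/8})$, where hidden constants may now depend on the instance. We bound the three middle terms of (24).

- By Lemma 11, (18) and $n'\ge(1-\omega)n$, we have $\lambda_0^\top u\le(t_\delta(\lambda^*)+C\sqrt\omega)/\sqrt n$ for large $n$.
- By (18), $(\lambda^+-\lambda_0)^\top u=\tilde O(n^{-9/16})$.
- In $(\lambda^+-\lambda^*)^\top g(y)$, the indices with $\lambda_i^*=0$ contribute nonpositive terms. For the others, note that $\sum_i\lambda_i^*|g_i(y)|=f(y)-f^*-\Gamma(y)\le f(y)-f^*$. So $|g_i(y)|=\tilde O(n^{-1/2})$ for these indices by (22), and they contribute $\tilde O(n^{-5/8})$.

For large $n$, the last two contributions and $\eta$ are each at most $\sqrt{\omega/n}$. Substituting (23) into (24) proves the second bound.

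Finally, the excluded events have total probability at most
$$2n^{-2}+\sqrt\omega+\big(\delta-2\sqrt\omega+C/\sqrt n\big)\le\delta.$$
This completes the proof. ∎

## Appendix E. Lower Bound: Proof of Theorem 15

**Reduction to estimation.** Fix $t>0$. Let $\hat x$ be the output for budget $n$ and accuracy $t/\sqrt n$, and set $\hat\theta_{n,t}=-g(\hat x)$.

Suppose the run succeeds at a $\theta$ with a unique multiplier. Feasibility means that $\hat\theta_{n,t}\ge\theta$. Moreover,
$$f^*_\theta+\lambda(\theta)^\top(\hat\theta_{n,t}-\theta)\le f^*_{\hat\theta_{n,t}}\le f(\hat x)\le f^*_\theta+t/\sqrt n.$$
Thus success implies $\sqrt n(\hat\theta_{n,t}-\theta)\in P(\lambda(\theta),t)$.

For a rational vector $\bar\lambda\ge0$, a rational $t\in(0,t_\delta(\bar\lambda))$ and an integer $N$, define the measurable set
$$S_{\bar\lambda,t,N}=\Big\{\theta\in U:\ \|\theta\|\le N,\ \ \mathbb P_\theta\big(\sqrt n(\hat\theta_{n,t}-\theta)\in P(\bar\lambda,t)\big)\ge1-\delta\ \text{ for all }n\ge N\Big\}.$$

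Suppose the conclusion of the theorem fails at a $\theta$ with a unique multiplier. Choose a rational $t$ with
$$\limsup_{\varepsilon\to0}\varepsilon\sqrt{\mathcal N_\theta(\varepsilon)}<t<t_\delta(\lambda(\theta)).$$
By monotonicity and homogeneity of $t_\delta$, there is a rational $\bar\lambda$ with $0\le\bar\lambda\le\lambda(\theta)$ and $t<t_\delta(\bar\lambda)$. We have $P(\lambda(\theta),t)\subseteq P(\bar\lambda,t)$, and $\mathcal N_\theta(t/\sqrt n)\le n$ for large $n$. Hence $\theta\in S_{\bar\lambda,t,N}$ for some $N$. There are countably many such sets, so it suffices to show that each is null.

**Each set is null.** Fix $S=S_{\bar\lambda,t,N}$ and put $\psi=\sup_b\Psi_{\bar\lambda}(b,t)$. We claim that $\psi<1-\delta$. Otherwise, for any $p\in(0,1)$, combine a near-maximizer $(b,t)$ with $(\beta_0\mathbf 1,2\beta_0\|\bar\lambda\|_1)$, giving weight $p$ to the latter as in Appendix C.1. Log-concavity gives probability above $1-\delta$, so $t_\delta(\bar\lambda)\le t+2p\beta_0\|\bar\lambda\|_1$. Letting $p\to0$ contradicts $t<t_\delta(\bar\lambda)$.

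After subtracting the known values $g(x)$, the observations are $n$ independent $N(\theta,\Sigma)$ vectors, whatever the queries are. Their mean $Y$ is sufficient. So the conditional law $\mathsf K_n(\cdot\mid Y)$ of $\hat\theta_{n,t}$ does not depend on $\theta$.

Let $\varphi_n$ be the density of $N(0,\Sigma/n)$. Integrating over $S$ gives, for $n\ge N$,
$$(1-\delta)|S|\le\iint\left[\int_S\varphi_n(y-\theta)\,\mathbb 1\{\sqrt n(v-\theta)\in P(\bar\lambda,t)\}\,d\theta\right]\mathsf K_n(dv\mid y)\,dy.$$
Extending the inner integral to $\mathbb R^m$ bounds the bracket by $\Psi_{\bar\lambda}(\sqrt n(v-y),t)\le\psi$. Dropping the indicator instead bounds it by $(\varphi_n*\mathbb 1_S)(y)$. Therefore
$$(1-\delta)|S|\le\int\min\{\psi,\varphi_n*\mathbb 1_S\}\,dy\le\psi|S|+\|\varphi_n*\mathbb 1_S-\mathbb 1_S\|_{L^1}.$$
The last term tends to zero because $(\varphi_n)$ is an approximate identity. Since $\psi<1-\delta$, we conclude that $|S|=0$. ∎
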